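# A SHORT PROOF OF THE CONTINUITY THEOREM FOR RADIAL UPPER CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Apetrii states that a radial upper convex function on a real normed space, if bounded from above near one point, is continuous on the interior of its domain. We prove it directly from the definition, by three applications of the quasiconvexity inequality. Under the same hypotheses, the proof gives a pointwise Lipschitz estimate at every interior point of the domain.

**MSC 2020.** 52A41, 26B25, 26A51.

**Keywords.** M-convexity, radial upper convex function, quasiconvex function, linear perturbation, continuity.

## 1. INTRODUCTION

By an observation of Crouzeix [4], a function is convex as soon as all its linear perturbations are quasiconvex. Wider classes appear when only some perturbations are tested. Phu and An [7] considered the small ones, and Apetrii [1], [2] those in a prescribed subset of the dual space. The continuity theorem of [2] says that perturbations of large slope suffice to retain the classical continuity criterion for convex functions. The purpose of this note is to give a short proof of that theorem.

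Let $X$ be a real normed space, not necessarily complete, with dual $X^*$. We write $S(x;r)$ for the closed ball with center $x$ and radius $r$. For $f:X\to\mathbb R\cup\{+\infty\}$ we put $\operatorname{dom}f=\{x\in X\mid f(x)<+\infty\}$. The function $f$ is *quasiconvex* if

$$f(y)\le\max\{f(x),f(z)\}\quad\text{whenever } y \text{ lies on the segment } [x,z]. \tag{1}$$

Given a nonempty set $M\subseteq X^*$, the function $f$ is *$M$-convex* if $f-x^*$ is quasiconvex for all $x^*\in M$. The next definition is [2, Definition 18], written out in terms of quasiconvexity.

**Definition 1.** *A function $f:X\to\mathbb R\cup\{+\infty\}$ is radial upper convex if each $x\in X$ has a threshold $\varepsilon_x>0$ such that*

$$t\longmapsto f(x+tv)-st,\qquad t\in\mathbb R, \tag{2}$$

*is quasiconvex whenever $\|v\|=1$ and $|s|>\varepsilon_x$.*

The only earlier proof of the continuity theorem known to us is the original one [2, Theorem 23]. It rests on three auxiliary results: a characterization of $M$-convexity by an infimum over admissible slopes, an inequality for difference quotients, and a two-sided local boundedness theorem [2, Theorem 3, Lemma 17, Theorem 22]. Two further estimates of infima and an argument by contradiction with sequences then lead to continuity.

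We use none of these results. Near a point where $f$ is bounded from above, one sufficiently large slope $s$ makes (2) smaller at a fixed $t=\delta>0$ than at $t=0$, in every direction. Inequality (1) then bounds the increment of $f$ from both sides, so no preliminary lower bound is needed. One more use of (1) carries an upper bound from the given point to any other interior point.

Several ideas are borrowed. Moving a ball by a homothety is the classical device for convex functions (see [5, Chapter I], [8]), and it is also used in [2]. Choosing the perturbation from the values at two points underlies Crouzeix's observation (see Khanh and Lassonde [6]). Lemma 2 below adapts the familiar fact that a secant lies above a convex graph between its two nodes and below it outside them. Blanc, Parviainen and Rossi [3, Remark 2.6, Theorem 2.12] use a comparison of the same kind for another class, the bounded $\alpha$-convex functions on domains in $\mathbb R^N$.

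## 2. CONTINUITY OF RADIAL UPPER CONVEX FUNCTIONS

We begin with an observation in one variable.

**Lemma 2.** *Let $F:\mathbb R\to\mathbb R\cup\{+\infty\}$ be finite at $0$, and let $s\in\mathbb R$, $\delta>0$. If $t\mapsto F(t)-st$ is quasiconvex and $F(\delta)<F(0)+s\delta$, then*

$$F(t)\le F(0)+st\quad\text{and}\quad F(-t)\ge F(0)-st\qquad\text{for } 0\le t\le\delta .$$

*Proof.* The function $G(t)=F(t)-F(0)-st$ is quasiconvex, and $G(\delta)<0=G(0)$. For $0\le t\le\delta$, inequality (1) gives

$$G(t)\le\max\{G(0),G(\delta)\}=0,\qquad 0=G(0)\le\max\{G(-t),G(\delta)\}.$$

Since $G(\delta)<0$, the second relation forces $G(-t)\ge0$. □

The following statement contains both the local boundedness theorem and the continuity theorem of Apetrii [2, Theorems 22 and 23].

**Theorem 3.** *Suppose that $f:X\to\mathbb R\cup\{+\infty\}$ is radial upper convex and bounded from above on a neighborhood of some point $x_0$. Then for each $x\in\operatorname{int}(\operatorname{dom}f)$ there are $\delta,s>0$ such that*

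$$|f(y)-f(x)|\le s\|y-x\|\qquad\text{for all } y\in S(x;\delta). \tag{3}$$

*In particular, $f$ is continuous on $\operatorname{int}(\operatorname{dom}f)$.*

*Proof.* Let $f\le K_0$ on $S(x_0;r)$, where $r>0$. As $x$ is interior to $\operatorname{dom}f$, for a small $\lambda\in(0,1)$ we have $x=\lambda x_0+(1-\lambda)p$ with $p\in\operatorname{dom}f$. Put $\delta=\lambda r$ and fix $\sigma>\varepsilon_p$.

Every $y\in S(x;\delta)$ equals $\lambda z+(1-\lambda)p$, where $z=x_0+(y-x)/\lambda\in S(x_0;r)$. By Definition 1 at $p$, the function $u\mapsto f(u)-\sigma\|u-p\|$ is quasiconvex on every ray issuing from $p$. Applying (1) to it on $[p,z]$, we get

$$f(y)-\sigma\|y-p\|\le\max\{f(p),K_0\}. \tag{4}$$

Hence $f$ is bounded from above on $S(x;\delta)$, say by $K$.

Now choose $s>\varepsilon_x$ with $K<f(x)+s\delta$. For every unit vector $v$, Lemma 2 applies to $F(t)=f(x+tv)$ and gives

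$$f(x+tv)\le f(x)+st,\qquad f(x-tv)\ge f(x)-st\qquad(0\le t\le\delta).$$

Replacing $v$ by $-v$ in the second inequality, we obtain (3). □

**Remark 4.** The proof uses the thresholds at only two points, $p$ and $x$. This matters because Definition 1 does not require the thresholds to be locally bounded. In the proof of [2, Theorem 22], the segment $[p,z]$ is parametrized from the moving end $z$, and the resulting bound contains the threshold at $z$. Starting from the fixed end $p$ makes (4) uniform in $z$. □

The threshold may thus depend arbitrarily on the point. A classical example shows that it cannot also be allowed to depend arbitrarily on the direction.

**Example 5.** On $\mathbb R^2$ let

$$f(a,b)=\frac{a^2b}{a^4+b^2}\quad\text{for }(a,b)\ne(0,0),\qquad f(0,0)=0 .$$

Then $|f|\le\frac12$. On every line, $F(t)=f(x+tv)$ is a rational function without real poles. This is clear for lines missing the origin. For the others, $f(t\alpha,t\beta)$ equals $t\alpha^2\beta/(t^2\alpha^4+\beta^2)$ if $\beta\neq0$, and vanishes if $\beta=0$.

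A bounded rational function has a bounded derivative. Hence $F(t)-st$ is monotone, and so quasiconvex, whenever $|s|>\sup|F'|$. Yet $f$ is discontinuous at the origin, since $f(a,a^2)=\frac12$ for $a\ne0$. □

Lemma 2 also gives the radial continuity theorem [2, Theorem 20], which needs no boundedness assumption.

**Corollary 6.** *Let $M\subseteq X^*$ satisfy $\sup_{x^*\in M}\langle x^*,v\rangle=+\infty$ for every $v\ne0$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be $M$-convex. If $x,v\in X$ and $F(t)=f(x+tv)$ is finite on an interval $[-\delta,\delta]$ with $\delta>0$, then $F$ is continuous at $0$.*

*Proof.* We may assume that $v\ne0$. Choose $x^*\in M$ so that $s=\langle x^*,v\rangle$ satisfies $F(\delta)<F(0)+s\delta$. Up to an additive constant, $F(t)-st$ equals $(f-x^*)(x+tv)$, so it is quasiconvex. By Lemma 2,

$$\limsup_{t\searrow0}F(t)\le F(0)\le\liminf_{t\searrow0}F(-t).$$

The same argument for $-v$ gives these inequalities with $F(t)$ and $F(-t)$ interchanged. Both one-sided limits therefore equal $F(0)$. □

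**Remark 7.** For a convex function $f$, all the functions (2) are convex. Theorem 3 therefore includes the classical continuity criterion for convex functions on normed spaces. □
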